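# Aggregation in Linear Programs for the Probability of the Union of Events: an All-or-Nothing Theorem for the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the joint probabilities of up to $m$ out of $n$ events are known, where $m\ge2$ is fixed. The Boolean LP, with $2^n$ variables, gives the sharp bounds for the probability of the union. The binomial moment LP, with $n+1$ variables, misses them by a factor of at most $1+(n-1)/m^2$. We show that almost nothing between the two has an asymptotically better worst case. Take any valid bounding LP whose matrix and cost vector are fixed and whose right-hand side is an affine function of the given probabilities. If $m\ge3$ and it has at most $2^n/n^{C(m)}$ nonnegative variables, then it misses the sharp bound by a factor of at least $(1-o(1))n/m^2$ for some system of events. For $m=2$ the same holds up to $2^{n-n^{0.99}}$ variables. The result covers both lower and upper bounds and uses no complexity assumption.

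## 1 Introduction

In reliability calculations and in stochastic programming one often needs $P(A_1\cup\dots\cup A_n)$, but can evaluate only the probabilities

$$p_S=P\Big(\bigcap_{i\in S}A_i\Big),\qquad 1\le |S|\le m.$$

We call $p=(p_S)$ the data, and say that it is *consistent* if it comes from some system of events. Put $p_\emptyset=1$. The sharp bounds $L(p)$ and $U(p)$ are the optimum values of the Boolean, or disaggregated, problem (Hailperin (1965)):

$$\min(\max)\sum_{J\ne\emptyset}w_J\quad\text{subject to}\quad \sum_{J\supseteq S}w_J=p_S\ \ (|S|\le m),\quad w\ge0. \tag{1}$$

It has a variable for each $J\subseteq\{1,\dots,n\}$. If only the sums $S_k=\sum_{|S|=k}p_S$ are retained, we obtain the binomial moment, or aggregated, problem (Prékopa (1988)):

$$\min(\max)\sum_{i=1}^nw_i\quad\text{subject to}\quad\sum_{i=0}^n\binom ikw_i=S_k\ \ (0\le k\le m),\quad w\ge0. \tag{2}$$

Linial and Nisan (1990) showed that the two optimum values of (2) differ by a factor $O(n/m^2)$ for $m\le\sqrt n$, and that this order is attained.

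Prékopa, Vizvári, Regős and Gao (2001) proposed problems lying between (1) and (2), in order to combine small size with accurate bounds. Further programs of this kind are due to Boros, Scozzari, Tardella and Veneziani (2014), Yang, Alajaji and Takahara (2016), and Boros and Lee (2026). We ask how the guaranteed accuracy of such a program improves as its size grows from $n+1$ to $2^n$.

Consider any problem of the form

$$\min(\max)\ c^Tw+c_0(p)\quad\text{subject to}\quad Aw=b(p),\quad w_1,\dots,w_r\ge0. \tag{3}$$

Here $A$ and $c$ do not depend on $p$, and $b$ and $c_0$ are affine functions. Any number of equations and of additional free variables is allowed. We call $r$ the *size*. A minimization problem is a *lower bounding program* if, for every system of events, it has a feasible solution of value at most the probability of the union. *Upper bounding programs* are defined symmetrically.

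Fixed aggregations of (1), with or without additional valid inequalities, have this form. So does Hunter's (1976) bound, by duality from an LP for the heaviest spanning tree.

**Theorem 1.1** *Fix $m\ge2$. There is a constant $C=C(m)$ such that the following holds for large $n$. Let*

$$r\le 2^n/n^C\ \text{ if } m\ge3,\qquad r\le2^{\,n-n^{0.99}}\ \text{ if } m=2.$$

*(i) For every lower bounding program of size $r$ there are consistent data with $L(p)\ge1-o(1)$ for which its value is at most $(1+o(1))m^2/n$.*

*(ii) For every upper bounding program of size $r$ there are consistent data with $U(p)\le(1+o(1))m^2/n$ for which its value is at least $1-o(1)$.*

*The $o(1)$ terms depend only on $m$ and $n$.*

Problem (2) never loses more than the factor $1+(n-1)/m^2$ (Lemma 2.1). Its worst-case factor is therefore optimal, including the leading constant, among all programs of size at most $(2-\varepsilon)^n$, for any fixed $0<\varepsilon<1$. At size $2^n$ the factor drops to 1.

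**Remark.** The multivariate binomial moment problem for a subdivision into groups of sizes $n_1,\dots,n_s$ has $\prod(n_j+1)\le2^n(3/4)^{n-s}$ variables. For $m\ge3$ the theorem thus applies to every prescribed subdivision with $s\le n-C'(m)\log n$. It also applies to the best bound from a prescribed list of programs, provided their total size plus their number is within the stated limit, since that bound is again the value of a problem (3).

Kaski, Mannila and Mohapatra (2026) proved that computing the sharp bounds exactly from a consistent family of intersection probabilities is NP-hard. Unconditional lower bounds on the size of LP's go back to Yannakakis (1991). Fiorini et al. (2015) showed that describing the polytope of consistent pairwise data requires exponential size, and Kaibel and Weltge (2015) obtained the bound $1.5^n$. Approximate formulations of other problems are treated by Braun et al. (2015) and Pelleriti and Pokutta (2026). These results do not directly apply here, because a bounding program need not recognize inconsistent data. It is judged only on consistent data and in one objective.

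Section 2 recalls the extremal solutions of (2), and Section 3 describes how we compare a program with (1). Section 4 shows that a small program cannot exclude a slightly fractional value of a certain integer quantity. Section 5 constructs events for which this fractional value changes the probability of the union greatly. Sections 6 and 7 prove the theorem for $m\ge3$ and $m=2$, respectively.

## 2 The Aggregated Problem and Its Extremal Solutions

The two lemmas of this section are versions of the argument of Linial and Nisan (1990). We write $T_m$ for the Chebyshev polynomial, $|\mu|$ for the total mass of a possibly signed measure, $\mu(h)$ for the integral of $h$, and $\delta_x$ for a unit mass. Constants in $O(\cdot)$ may depend on $m$.

**Lemma 2.1** *For consistent data, the maximum in (2) is at most $1+(n-1)/m^2$ times the minimum.*

**Proof** Put $\tau=T_m(\frac{n+1}{n-1})\ge1+\frac{2m^2}{n-1}$ and $f(i)=1-T_m(\frac{n+1-2i}{n-1})/\tau$. Then $f(0)=0$, and $|f(i)-1|\le1/\tau$ for $1\le i\le n$. The sum $\sum f(i)w_i$ is the same for all feasible solutions. Hence the ratio is at most $(\tau+1)/(\tau-1)$. □

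Choose integers $k_0=0$, $k_1=1$, $k_{m+1}=n$, and

$$k_{j+1}=n\sin^2\frac{j\pi}{2m}+o(n),\qquad1\le j<m.$$

**Lemma 2.2** *For large $n$ there are positive measures $\alpha$ on $\{k_1,k_3,\dots\}$ and $\beta$ on $\{k_2,k_4,\dots\}$ with equal moments of orders $1,\dots,m$, such that*

$$\alpha(\{1\})=1,\qquad|\alpha|=1+O(1/n),\qquad|\beta|=(1+o(1))m^2/n.$$

*If $(\rho,k)$ is $(\alpha,k_3)$ or $(\beta,k_2)$, there are polynomials $\Phi,\Psi$ of degree at most $m$ with the following properties. On $\{0,\dots,n\}$ the values of $\Phi$ are nonnegative integers, and its zeros are exactly $0$ and the points of $\operatorname{supp}\rho$ other than $k$. Further, $\Psi(0)=0$ and $\Psi=1$ on $\operatorname{supp}\rho$.*

**Proof** Let $c_j=\prod_{i\ne j}|k_j-k_i|^{-1}$. The divided difference $\sum(-1)^jc_jf(k_j)$ vanishes if $\deg f\le m$. Give $k_j$ the mass $c_j/c_1$, which is $O(1/n)$ for $j\ge2$. Then the moments agree.

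Apply the identity to $f(i)=(1-T_m(1-2i/n))/2$. We have $f(0)=0$ and $f(1)=(1+o(1))m^2/n$. For $j\ge2$, the value $f(k_j)$ tends to 1 if $j$ is even and to 0 if $j$ is odd. This gives $|\beta|$.

In the two cases take, respectively,

$$\Phi(i)=i(i-1)\prod_{j\ge5\text{ odd}}(i-k_j)^2,\qquad \Phi(i)=i\prod_{j\ge4\text{ even}}(i-k_j)^2.$$

Obtain $\Psi$ by Lagrange interpolation; each support has at most $m$ points. □

**Numerical Example.** Let $m=2$ and $n=100$. The measures $\alpha=\delta_1+0.0098\,\delta_{100}$ and $\beta=0.0396\,\delta_{50}$ both give $S_1=1.98$ and $S_2=48.51$. The ratio of their masses is 25.5, while Lemma 2.1 allows 25.75.

## 3 Signed Solutions and Tests

We identify events with their indicator variables, and systems of events with measures on $\{0,1\}^n$. Let $I(x)=1$ for $x\ne0$, and $I(0)=0$. Write $\mu\equiv\mu'$ if two signed measures have the same data. Equivalently,

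$$\mu-\mu'-(|\mu|-|\mu'|)\delta_0$$

annihilates all polynomials of degree at most $m$.

We repeatedly use the following *extension rule*. Suppose that a signed measure annihilates these polynomials. Append new events by conditional distributions of mass 1, possibly signed. Assume that, for $j\le m$, the conditional expectation of each product of $j$ new events agrees on the support with a polynomial of degree at most $j$ in the old variables. Then the extended measure also annihilates all polynomials of degree at most $m$. This follows by integrating out the new events.

A *count of range $T$* is the number of occurring events in a group of $T$ events. To assign it the value $t$ means to let a uniformly random $t$-subset of the group occur, independently of other choices. A product of $j$ events of the group then has expectation $\binom tj/\binom Tj$. By the extension rule, equivalence may be checked on polynomials in the counts.

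**Lemma 3.1** *For every lower (upper) bounding program of size $r$ there is a family $\mathcal H$ of at most $r+1$ nonnegative functions on $\{0,1\}^n$ with the following property. If a signed measure $\mu$ has mass 1 and $\mu(h)\ge0$ for all $h\in\mathcal H$, then the value of the program at the data of $\mu$ is at most (at least) $\mu(I)$.*

**Proof** Consider a lower bounding program. For the data of $\delta_x$ choose a feasible $w(x)$ of value at most $I(x)$, and let $h_0(x)\ge0$ be the difference. Take $\mathcal H=\{h_0,w_1,\dots,w_r\}$. The vector $\sum_x\mu(\{x\})w(x)$ is feasible for the data of $\mu$, and its value is $\mu(I)-\mu(h_0)$. The other case is symmetric. □

A *test* is a sequence $Q_1,\dots,Q_J$ of polynomials of degree at most $m$, each of which takes nonnegative integer values at the points of the cube where all the earlier ones vanish. A point *passes* if all of them vanish there.

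**Lemma 3.2** *Let $\mu,\eta$ be nonnegative measures with $|\mu+\eta|=1$, and suppose that the support of $\mu$ passes a test of length $J$. Let $F$ have degree at most $m$, with $F=I$ on the support of $\mu$ and $F\le I$ at all passing points. Suppose that $|F|,|Q_j|\le B$ on the cube. Then the data $p$ of $\mu+\eta$ satisfy*

$$L(p)\ge\mu(I)-(B+1)^{J+1}|\eta|.$$

*If instead $F\ge I$ at all passing points, then $U(p)\le\mu(I)+(B+1)^{J+1}|\eta|$.*

**Proof** Let $\pi$ be a probability measure with data $p$, and let $e_j$ be the $\pi$-probability that $Q_1,\dots,Q_j$ do not all vanish. Then

$$B|\eta|\ge\eta(Q_j)=\pi(Q_j)\ge e_j-e_{j-1}-Be_{j-1}.$$

Hence $e_J+|\eta|\le(B+1)^J|\eta|$. Now use $\pi(I)\ge\pi(F)-(B+1)e_J$ and $\pi(F)\ge\mu(I)-B|\eta|$. The second assertion is proved in the same way. □

## 4 The Distribution of a Scalar Product

Fix an integer $q\ge2$, to be chosen later in terms of $m$. Let $n$ be large, $1\le N\le n$, and

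$$K=n^{100q}.$$

For $A\subseteq\{1,\dots,K\}^N$ and $Y\subseteq\{0,1\}^N$, let $D(s)$ be the number of pairs $(a,y)\in A\times Y$ with $a\cdot y=s$.

The first lemma is a spectral estimate of Lindsey's type (see Chor and Goldreich (1988)). Related smoothness estimates for scalar products are due to Rao and Yehudayoff (2022).

**Lemma 4.1** $\ |D(s)-D(s+1)|\le8n^2K^{-2}|A||Y|+K^{N+2}$.

**Proof** Put $G(\varphi)=\sum_{A\times Y}e^{2\pi i\varphi\,a\cdot y}$. The left-hand side is at most

$$\int_{-1/2}^{1/2}|G(\varphi)|\,|1-e^{2\pi i\varphi}|\,d\varphi.$$

The range $|\varphi|\le n/K$ contributes at most $2\pi n^2K^{-2}|A||Y|$.

Outside this range, the $K\times2$ matrix $(e^{2\pi i\varphi uv})$, with $1\le u\le K$ and $v\in\{0,1\}$, has squared norm at most $K+1/(2|\varphi|)\le K(1+\frac1{2n})$. Taking its $N$th tensor power gives $|G|\le e^{1/4}(K^N|A||Y|)^{1/2}$. Since $\int|1-e^{2\pi i\varphi}|\,d\varphi=4/\pi$, this range contributes at most

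$$2(K^N|A||Y|)^{1/2}\le K^{-2}|A||Y|+K^{N+2}.\qquad\square$$

We need a much smaller coefficient of $|A||Y|$, and can afford a large coefficient of $D(s+1)$. The next lemma has the form of Razborov's (1992) corruption inequality. Its proof fixes a prefix of one vector and a suffix of the other, a device from direct sum arguments in communication complexity (see Barak et al. (2013)).

**Lemma 4.2** $\ D(s)\le K\,D(s+1)+K^{-q/4}|A||Y|+K^{N+5q^2}$.

**Proof** We may assume that $|A||Y|\ge K^{N+5q^2}$. Put $\Lambda=n^{5q}$, so that $K=\Lambda^{20}$. To *round* a positive integer means to round it down to a power of 2. The integers rounded below are at most $K^N$, so each has at most $n^2$ possible rounded values.

*Step 1: choice of blocks.* Let $f(a,i)$ be the number of elements of $A$ that agree with $a$ in the first $i$ coordinates. Let $g(y,i)$ be the number of elements of $Y$ that agree with $y$ in the last $N-i$ coordinates. Call a pair exceptional if, for some $i$,

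$$f(a,i-1)>K^{q+1}f(a,i)\quad\text{or}\quad g(y,i)>K^qg(y,i-1).$$

A prefix has at most $K$ extensions by one coordinate, and a suffix at most two. Hence at most $3nK^{-q}|A||Y|$ pairs are exceptional.

For any other pair, the quantity $\Theta(i)=g(y,i)/(f(a,i)K^i)$ grows by a factor of at most $K^{2q}$ in one step. Also $\Theta(N)/\Theta(0)=|A||Y|/K^N\ge K^{5q^2}$. Therefore there are indices $0=n_0<\dots<n_q=N$ with

$$\Theta(n_i)\ge K^{3q}\,\Theta(n_{i-1}),\qquad1\le i\le q.$$

Indeed, for $i<q$ take the first index that qualifies; this uses up a factor less than $K^{5q}$.

Classify the nonexceptional pairs with $a\cdot y=s$ by these indices and by the rounded values $f_i,g_i$ of $f(a,n_i),g(y,n_i)$. (If there are no such pairs, we are done.) There are at most $\Lambda$ classes. Fix a largest one, and let $A_1\subseteq A$ and $Y_1\subseteq Y$ consist of all vectors having its rounded values. The indices divide the coordinates into blocks of lengths $b_i=n_i-n_{i-1}$, and

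$$\frac{f_{i-1}\,g_i}{f_i\,g_{i-1}}\ge\tfrac14K^{3q+b_i}. \tag{4}$$

For $\mathbf s=(s_1,\dots,s_q)$, let $E(\mathbf s)$ be the set of pairs in $A_1\times Y_1$ whose scalar product in block $j$ is $s_j$ for every $j$. Call $\mathbf s$ *heavy* if $|E(\mathbf s)|\ge K^{-3q/2}|A||Y|$. We claim that for every heavy $\mathbf s$ there is a unit vector $\mathbf e_i$ with

$$|E(\mathbf s+\mathbf e_i)|\ge|E(\mathbf s)|/(8\Lambda). \tag{5}$$

At most $\Lambda K^q$ vectors $\mathbf s$ occur, and each vector $\mathbf s+\mathbf e_i$ arises at most $q$ times. Thus (5) gives

$$D(s)\le\big(3nK^{-q}+\Lambda^2K^{-q/2}\big)|A||Y|+8q\Lambda^2D(s+1),$$

which implies the lemma.

*Step 2: choice of $i$.* Write $E=E(\mathbf s)$. For $(a,y)\in E$ and $0\le i\le q$, consider two numbers:

- the number of $a'\in A_1$ that agree with $a$ in blocks $1,\dots,i$ and have product $s_j$ with $y$ in every block $j>i$;
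- the number of $y'\in Y_1$ that agree with $y$ in blocks $i+1,\dots,q$ and have product $s_j$ with $a$ in every block $j\le i$.

Their product is the number of pairs of $E$ that share this prefix of $a$ and this suffix of $y$. Choose $E'\subseteq E$ with $|E'|\ge|E|/\Lambda$ on which their rounded values $U_i,V_i$ are constant for all $i$.

We have $U_i\le f_i$, $V_i\le g_i$, $U_q=f_q=1$, and $|E'|\le2U_0|Y|$. So the product of the $q$ numbers $U_{i-1}f_i/(U_if_{i-1})$ is $U_0/f_0\ge K^{-3q/2}/(2\Lambda)$. Fix $i$ with

$$\frac{U_{i-1}f_i}{U_if_{i-1}}\ge\frac{K^{-3/2}}{2\Lambda}. \tag{6}$$

*Step 3: changing block $i$.* The *context* of a pair consists of the blocks of $a$ before block $i$ and the blocks of $y$ after block $i$. For a context $c$ occurring in $E'$, let $A_c$ and $Y_c$ be the sets of $i$th blocks that occur with it in $E'$. Let $D_c$ be the counting function of $A_c\times Y_c$, and put $\omega=U_iV_{i-1}$.

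Each element of $A_c\times Y_c$ extends to at least $\omega$, and at most $4\omega$, pairs of $A_1\times Y_1$ having context $c$ and products $s_j$ in all blocks $j\ne i$. Consequently

$$|E(\mathbf s+\mathbf e_i)|\ge\omega\sum_cD_c(s_i+1),\qquad \omega\sum_cD_c(s_i)\ge\frac{|E|}{4\Lambda}. \tag{7}$$

Apply Lemma 4.1 in dimension $b_i$ to every context. For the first error term, note that $|A_c|\le2f_{i-1}/f_i$ and $\sum_c|Y_c|\le|E|/(U_{i-1}V_{i-1})$. By (6),

$$8n^2K^{-2}\,\omega\sum_c|A_c||Y_c|\le32n^2\Lambda K^{-1/2}|E|\le\frac{|E|}{16\Lambda}.$$

For the second, there are at most $|A||Y|/(f_{i-1}g_i)$ contexts, and $\omega\le f_ig_{i-1}$. By (4) and heaviness,

$$\omega\sum_cK^{b_i+2}\le4K^{2-3q}|A||Y|\le4K^{-1}|E|\le\frac{|E|}{16\Lambda}.$$

Together with (7) this proves (5). □

Now set

$$R=\lceil(m+1)\log_2K\rceil,\quad\theta=2^{-R},\quad S=\lceil q\log_2K\rceil,\quad T=S+(m+1)^2.$$

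Let $\psi_0,\dots,\psi_m$ be the Lagrange weights for which $f(\theta)=\sum\psi_jf(j)$ whenever $\deg f\le m$. Their product formula gives $|\psi_j|\le\theta\binom mj$ for $j\ge1$. Hence $\sum_{j\ge1}|\psi_j|\le2^m\theta$ and $\psi_0\ge1-2^m\theta$.

Let $Y_0$ be the set of $y\in\{0,1\}^N$ with exactly $\nu_0=\lfloor N/2\rfloor$ ones. The next lemma says that a small program nearly accepts a count shifted by the fraction $\theta$. Formal fractional counts also underlie Grigoriev's (2001) lower bound for the knapsack problem.

**Lemma 4.3** *Let $\mathcal H$ be a family of at most $2^NK^{-6q^2}$ nonnegative functions on $\{0,1\}^n$. For $y\in Y_0$ and $0\le t\le T$, let $\omega_{y,t}$ be a probability measure on $\{0,1\}^n$. Then there are $a\in\{1,\dots,K\}^N$, an integer $0\le W\le Kn$, a random $y\in Y_0$ with $0\le a\cdot y-W\le S$, and a nonnegative measure $\eta$ with*

$$|\eta|\le K^{m+5-q/4},$$

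*such that the measures*

$$\pi_j=\mathbb E\,\omega_{y,\ a\cdot y-W+j},\qquad\pi_\theta=\sum_{j=0}^m\psi_j\pi_j$$

*satisfy $\pi_\theta(h)\ge-\eta(h)$ for every $h\in\mathcal H$.*

**Proof** Discard the zero function, and scale each $h$ to have maximum 1, attained at $x_h$. For $y\in Y_0$ put $h_t(y)=\omega_{y,t}(h)$. Let $\|h_t\|$ be the sum of these values, and let $H_t(u)$ be their sum over $a\cdot y=u$. For $1\le j\le m$, consider

$$H_t(u)-K^mH_t(u+j)-K^{m-q/4}\|h_t\|. \tag{8}$$

Let $A$ be the set of $a$ for which (8) is positive. Apply Lemma 4.2 $j$ times to $A$ and $\{y:h_t(y)>z\}$, and integrate over $0\le z\le1$. This shows that the positive part of (8) has average at most $K^{5q^2+m}$ over all $a$.

Let $\Delta_h$ be the sum of these positive parts over $t$, $j$ and $0\le u\le Kn$. There are at most $K^2$ terms, so we can fix $a$ with $\sum_h\Delta_h\le|\mathcal H|K^{5q^2+m+2}$.

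Let $W$ be a most frequent value of $a\cdot y$ on $Y_0$. Give $y$ the probability $2^{-s}/Z$ if $a\cdot y=W+s$ with $0\le s\le S$. The normalizing constant satisfies $Z\ge2^N/K^2$. Define

$$\eta=\frac1Z\Big(K^{m-q/4}\sum_{y,t}\omega_{y,t}+\sum_h\Delta_h\delta_{x_h}\Big).$$

Its mass is at most $K^{m+3-q/4}+K^{m+4-q^2}$, which is within the stated bound.

We have $\pi_j(h)=Z^{-1}\sum_{s=0}^S2^{-s}H_{s+j}(W+s)$. Estimate the terms with $s+j\le S$ by means of (8). In the remaining terms $2^{-s}\le K^{m-q/4}$. This gives

$$\pi_j(h)\le(2K)^m\pi_0(h)+\eta(h),\qquad1\le j\le m.$$

Since $2^m\theta\,(1+(2K)^m)\le1$ for large $n$, the assertion follows. □

## 5 A Small System of Events in Which Integrality Matters

Put $M=\lceil\log_2n\rceil$.

**Lemma 5.1** *There is a collection of $O(R)+M$ events, containing an event $g$ and a count $v$ of range $M$, on which one can define a homogeneous linear form $\sigma$, nonnegative measures $\mu_1\equiv\mu_1'$, and polynomials $Q_1,Q_2,Q_3,F_1$ of degree at most $m$, such that:*

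*(a) $|\mu_1|=1+O(1/M)$ and $|\mu_1'|=O(1/M)$. On both supports $v\ge1$, and $g=0$ implies $\sigma=0$.*

*(b) The form $2^R\sigma$ has integer coefficients. On the support of $\mu_1$ we have $\sigma\in\{0,1,\dots,(m+1)^2\}$. On that of $\mu_1'$ exactly one further value occurs, namely $\theta$.*

*(c) The $Q_i$ vanish at the origin and on the support of $\mu_1$. The values of $Q_1,Q_2$ are nonnegative integers, and $Q_1=g=0$ implies $\sigma=0$.*

*(d) If $Q_1=Q_2=0$ and $\sigma$ is an integer, then $Q_3$ is a nonnegative integer. If also $Q_3=0$, then either no event occurs and $F_1=0$, or $v\ge1$ and $F_1=1$.*

**Proof** We first produce a constant gap between the masses and then enlarge it.

*Step 1.* Take events $g,e_1,\dots,e_m$. Call $e\in\{0,1\}^m$ even or odd according to its number of ones. For each even $e$ take a count $c_e$ of range $m+1$, and let $\lambda=\sum c_e$. Let $[g,e,j]$ be the unit mass with the indicated $g$ and $e$, with $c_e=j$, and with the other counts zero; for odd $e$ only $j=0$ is used. Define

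$$\mu_0=\sum_{e\text{ odd}}[0,e,0]+\sum_{e\text{ even}}\ \sum_{j\text{ odd}}\binom{m+1}j[1,e,j],$$

$$\mu_0'=\sum_{e\ne0\text{ even}}[0,e,0]+\sum_{e\text{ odd}}[1,e,0]+\sum_{e\text{ even}}\ \sum_{j\ge2\text{ even}}\binom{m+1}j[1,e,j].$$

The alternating sum over the cube of $(g,e)$ annihilates polynomials of degree at most $m$. So does the $(m+1)$st difference in each $c_e$. Hence $\mu_0-\mu_0'-\delta_0$ annihilates them too.

*Step 2.* Append counts $z_i,z_i'$ of range $(m+1)^2$ for $0\le i<R$, and put

$$\sigma=2^{-R}\Big(g+\sum_i2^iz_i\Big).$$

If $\lambda=0$, all these counts are zero. Otherwise choose $z_0,z_1,\dots$ successively. Each is binomial with parameters $(m+1)\lambda$ and $1/2$, conditioned on the parity that makes $g+\sum_{l\le i}2^lz_l$ divisible by $2^{i+1}$. Put $z_i'=(m+1)\lambda-z_i$.

With more than $m$ trials, conditioning on parity does not change moments of order at most $m$. Integrating out the last count first, we see that the joint moments up to order $m$ are those of independent binomial variables. They are polynomials in $\lambda$ of the required degrees, valid also at $\lambda=0$. So the extension rule applies. The value of $\sigma$ is an integer in the stated range, except at the points $[1,e,0]$ of $\mu_0'$, where it is $\theta$.

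The Hamming distance from a fixed vector is an affine function, so

$$Q_1=\sum_{e'\text{ even}}c_{e'}\big(1-g+\operatorname{dist}(e,e')\big)+\sum_i\big(z_i+z_i'-(m+1)\lambda\big)^2$$

is quadratic. Suppose that $Q_1=0$. If $g=0$, all counts vanish. If $g=1$ and $\sigma$ is an integer, then some $z_i$ is positive, so $\lambda\ge1$ and $e$ is even. In both cases the indicator that one of the events constructed so far occurs equals

$$F_0=1-(1-g)\prod_i(1-e_i)+2^{-m}g\Big(1-\prod_i(1-2e_i)\Big).$$

The terms of degree $m+1$ in $F_0$ cancel.

*Step 3.* Apply Lemma 2.2 with $M$ in place of $n$ and with $(\rho,k)=(\alpha,k_3)$. Put $d=\alpha(\{k\})=O(1/M)$. Append the count $v$, and define

$$\mu_1=\delta_0\otimes(\alpha-d\delta_k)+d\,\mu_0\otimes\delta_k,\qquad \mu_1'=\delta_0\otimes\beta+d\,\mu_0'\otimes\delta_k.$$

Their difference is $\delta_0\otimes(\alpha-\beta)+d(\mu_0-\mu_0'-\delta_0)\otimes\delta_k$. Thus they are equivalent, and (a) and (b) hold.

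Let $X$ be the number of occurring events from Steps 1 and 2. Put $Q_2=X(v-k)^2$ if $m\ge3$. If $m=2$, then $k=M$, and we put $Q_2=X(M-v)$. Finally, let

$$Q_3=\Phi(v)-\Phi(k)F_0,\qquad F_1=\Psi(v).$$

Under the hypotheses of (d), either $X\ge1$, $v=k$ and $Q_3=0$, or $X=0$ and $Q_3=\Phi(v)$. Now (c) and (d) follow from the properties of $\Phi$ and $\Psi$. □

We call these the *inner* events.

## 6 Proof of the Theorem for $m\ge3$

Take the inner events, a count $t$ of range $T$, and $N$ *main* events $y=(y_1,\dots,y_N)$, so that there are $n$ events in all. Then $N=n-O(\log n)$ once $q$ is fixed. Put $\nu=\sum y_i$. Let $\mathcal H$ be the family given by Lemma 3.1. For a suitable $C$, it has at most $2^NK^{-6q^2}$ members.

**Step 1: the outer measures.** Apply Lemma 2.2 to the count $\nu$ of range $N$. Set

$$(\rho,\rho',k)=(\alpha,\beta,k_3)\ \text{ for (i)},\qquad(\rho,\rho',k)=(\beta,\alpha,k_2)\ \text{ for (ii)}.$$

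Write the restriction of $\rho$ to $\nu=k$ as $d\,\zeta$, where $\zeta$ is a probability measure and $d=O(1/n)$.

**Step 2: joining the two systems.** Define $\omega_{y,t}$ as follows. The inner events are distributed according to $\mu_1'$ conditioned on $\sigma=\theta$, the main events equal $y$, and the count equals $t$. Obtain $a$, $W$, $\eta$ and a random vector $y$ from Lemma 4.3.

Extend a measure on the inner events by the following rule, and mark the result with a superscript $+$.

- If $g=0$, use $\zeta$ and put $t=0$.
- If $g=1$ and $\sigma$ is an integer, use the random $y$ and put $t=a\cdot y-W+\sigma$.
- If $\sigma=\theta$, use the random $y$ and take $t=a\cdot y-W+j$ with signed weight $\psi_j$, $0\le j\le m$.

A product of $j$ new events, $1\le j\le m$, has conditional expectation $(1-g)c+gf(\sigma)$, where $c$ is a constant and $\deg f\le j$. Since $g=0$ implies $\sigma=0$ on our supports, this equals

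$$(1-g)c+gf(0)+f(\sigma)-f(0),$$

which has degree at most $j$. So the extension rule applies.

Put $\gamma=|\mu_1|-|\mu_1'|=1+o(1)$, and define

$$\mu=\delta_0\otimes(\rho-d\,\zeta)+\frac d\gamma\,\mu_1^+,\qquad \mu'=\delta_0\otimes\rho'+\frac d\gamma\,(\mu_1')^+, \tag{9}$$

with $t=0$ in the first terms. Then

$$\mu-\mu'=\delta_0\otimes(\rho-\rho')+\frac d\gamma(\mu_1-\mu_1'-\gamma\delta_0)^+,$$

so $\mu\equiv\mu'$. Neither measure has mass at the origin. Since $d|\mu_1'|/\gamma=o(1/n)$,

$$|\mu|=|\rho|+o(1/n),\qquad|\mu'|=|\rho'|+o(1/n). \tag{10}$$

The measure $\mu$ is nonnegative. The measure $\mu'$ is a nonnegative measure plus $\pi_\theta$ times a number in $[0,1]$. Therefore

$$(\mu'+\eta)(h)\ge0\qquad(h\in\mathcal H). \tag{11}$$

**Step 3: the test.** Put $\nu^*=\nu+(k-\nu_0)g$ and

$$E=4^R(t-a\cdot y+Wg-\sigma)^2+(\nu-\nu_0g)^2. \tag{12}$$

This quadratic is integer valued. With $\Phi,\Psi$ belonging to $(\rho,k)$, consider the sequence

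$$(1-g)t+gE,\quad Q_1,\quad Q_2,\quad Q_3,\quad v(\nu^*-k)^2,\quad\Phi(\nu^*)-\Phi(k)F_1. \tag{13}$$

The first and fifth polynomials are cubic. This is the only place where we use $m\ge3$.

If the first two vanish, then $\sigma$ is an integer, so Lemma 5.1(d) can be applied to $Q_3$. If the first five vanish, there are two possibilities:

- $v\ge1$, $F_1=1$ and $\nu^*=k$. Then the last polynomial is zero.
- No inner event occurs, $t=0$ and $\nu^*=\nu$. Then the last polynomial is $\Phi(\nu)$.

Thus (13) is a test. The origin and the support of $\mu$ pass it, and $F=\Psi(\nu^*)$ equals $I$ at every passing point.

**Step 4: comparison of the bounds.** The numbers $n$, $a_i$, $W$ and $2^R$ are at most $K^{m+2}$. Hence $F$ and the test polynomials are bounded on the cube by $B=K^c$, where $c$ depends on $m$ but not on $q$. Choose $q=q(m)$ so large that

$$(B+1)^7|\eta|\le(K^c+1)^7K^{m+5-q/4}\le n^{-2}.$$

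Divide $\mu+\eta$ and $\mu'+\eta$ by $\max(|\mu|,|\mu'|)+|\eta|=1+o(1)$. Complete each to mass 1 by a nonnegative mass at the origin. The two resulting measures have the same data $p$. These data are consistent, because the first measure is nonnegative.

In case (i), Lemma 3.2 and (10) give $L(p)\ge1-o(1)$. Lemma 3.1, (10) and (11) show that the value of the program is at most $(1+o(1))m^2/n$.

In case (ii), the same statements give $U(p)\le(1+o(1))m^2/n$ and a program value of at least $1-o(1)$. □

## 7 The Case of Pairwise Probabilities

For $m=2$ we cannot multiply $E$ by $g$. We use $E$ itself and subtract a quadratic that cancels its value when $g=0$. To make this possible, we append $o(n)$ *auxiliary* events which record that value without disturbing the equivalence of the measures. We replace Steps 1 and 3 of Section 6 and keep Steps 2 and 4.

Put

$$\kappa=\lfloor0.48\log_2n\rfloor,\qquad J=\big(\lfloor2^{-\kappa}\sqrt n\rfloor-1\big)^2,\qquad N=4^\kappa J.$$

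Then $J=\Theta(n^{0.04})$ and $n-N=\Theta(n^{0.98})$, so the size hypothesis of Lemma 4.3 holds. We shall use $O(n^{0.9})$ events besides the main ones. Events left over are never allowed to occur.

The measures constructed below depend on the vector $a$. The list of events and the measures $\omega_{y,t}$ do not, so $a$ can be chosen first.

### 7.1 A family of patterns

Index the main events by $(l,j)\in\{1,\dots,J\}\times\{1,2,3,4\}^\kappa$. For $b\in\{1,2,3,4\}^\kappa$ let

$$H(b,j)=\prod_{i=1}^\kappa\big(1-4\cdot\mathbf 1[b_i=j_i]\big).$$

This is a known matrix of low rank with the signs of a Hadamard matrix (see Forster et al. (2001)). Its sum over any one coordinate of $j$ is zero. Hence each column is an integer combination of the columns with $j\in\{1,2,3\}^\kappa$. In each row the positive entries sum to $6^\kappa/2$, the negative entries to $-6^\kappa/2$, and the signs to $2^\kappa$.

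A uniformly random $\varepsilon\in\{\pm1\}^J$ with sum $\sqrt J$ satisfies $\mathbb E\varepsilon_l=J^{-1/2}$ and $\mathbb E\varepsilon_l\varepsilon_{l'}=0$ for $l\ne l'$. By Carathéodory's theorem we may use instead a distribution on at most $J^2$ of these vectors with the same moments. Choose $b$ uniformly and independently, and define the *pattern*

$$y_{lj}=\mathbf 1[\varepsilon_lH(b,j)>0].$$

Every pattern has $k_2=(N+\sqrt N)/2$ ones. The signs $2y_{lj}-1$ have mean $N^{-1/2}$ and are pairwise orthogonal. So the random pattern has the same data as a uniformly random vector with $k_2$ ones.

Apply Lemma 2.2 with the points $0,1,k_2,N$, and realize $\beta$ by the random pattern. The measure $\alpha$ is supported on the unit vectors and the vector $\mathbf 1$ of all ones, and still $\alpha\equiv\beta$.

Denote by $y_1,\dots,y_4$ the four main events with $l=1$ and $j=(c,1,\dots,1)$, $1\le c\le4$. Every pattern contains one or three of them.

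### 7.2 Recording the value of a quadratic

Let

$$f(y)=\sum_{i\ne i'}(4^Ra_ia_{i'}+1)\,y_iy_{i'},$$

where $i,i'$ run over the main events. Put $R'=\lceil\log_2(N^2(4^RK^2+1))\rceil$, so that $0\le f\le2^{R'}$.

We split $f$ as $f_1+\dots+f_4$, with $f_c=0$ whenever $y_c=0$. On a pattern, give the whole value to the first $c$ with $y_c=1$. On $\mathbf 1$, give it to a random $c$, with probabilities proportional to $\beta(f_c)$. On unit vectors $f=0$. Since $\alpha(f)=\beta(f)$, we have $\alpha(f_c)=\beta(f_c)$ for each $c$.

For $0\le i\le R'$, round $2^{-i}f_c$ randomly, without bias, to its floor or ceiling $t_{ci}$. Put $t_{c,R'+1}=0$ and $D_{ci}=t_{ci}-2t_{c,i+1}$. Then

$$\sum_i2^iD_{ci}=f_c,\qquad|D_{ci}|\le2,$$

and the conditional mean of $D_{ci}$ is a fixed multiple of $f_c$.

We store these digits by two-party secret sharing, as in the private circuits of Ishai, Sahai and Wagner (2003). For each $(c,i)$ append four pairs $(u,u')$ of events. If $y_c=0$, none of them occurs. Otherwise select $D_{ci}+2$ of the four pairs uniformly. Let each $u$ be an independent fair bit. Put $u'=1-u$ in the selected pairs and $u'=u$ in the others.

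The equivalence $\alpha\equiv\beta$ is preserved. Indeed, a new event has conditional expectation $y_c/2$. Two events from different pairs give $y_cy_{c'}/4$. The product $uu'$ gives a fixed linear combination of $y_c$ and $f_c$.

With $g=0$, the quadratic

$$\Gamma=\sum_{c,i}2^i\Big(\sum_{\text{pairs of }(c,i)}(u-u')^2-2y_c(1-g)\Big)$$

equals $f(y)$ on both supports.

### 7.3 Enforcing the recorded value

A *bank* consists of a count $\tau$ of range $M$ and some *registers*. A register with value set $V$ is a family of counts $(w_\xi)_{\xi\in V}$ of range $M$, subject to

$$\Big(\sum_\xi w_\xi-\tau\Big)^2=0,\qquad w_\xi w_{\xi'}=0\quad(\xi\ne\xi').$$

If $\tau=0$, all these counts vanish. If $\tau\ge1$, the bank is *on*, and each register holds one value $\xi$, namely the one with $w_\xi=\tau$. For any function $\varphi$ on $V$, the number $\tau\varphi(\xi)$ is then a linear form in the counts.

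Each of the following conditions on a bank that is on can therefore be expressed by the vanishing of a nonnegative integer-valued quadratic, which also vanishes when the bank is off:

- an equation $\sum_i\varphi_i(\xi_i)=0$ among register values, with integer-valued $\varphi_i$ (square the linear form);
- a forbidden pair of values of two registers (multiply the two counts);
- a value forcing an event $x$ to fail or to occur (use $w_\xi x$ or $w_\xi(1-x)$).

We use six banks: one for the patterns, one for $\mathbf 1$, and one for each of the unit vectors belonging to $y_1,\dots,y_4$. We arrange that, when $g=0$ and a bank is on, $y$ is a vector of its kind and $\Gamma=f(y)$.

In every bank, take for each $(c,i)$ a register that copies $y_c$ and the eight events of $(c,i)$. For $g=0$, the value of $\Gamma$ is a sum of functions of single register values. For a bank belonging to a single vector $y^0$, require that this sum be $f(y^0)$ and that $\tau\operatorname{dist}(y,y^0)=0$.

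The pattern bank has the following further registers.

1. One register holds $\varepsilon$ and the first $\lfloor\kappa/2\rfloor$ coordinates of $b$. A second holds the rest of $b$. Write $y(\xi,\xi')$ for the pattern determined by their values.

2. For each possible value $\xi'$ of the second register, take registers $o_0,\dots,o_{R'}\in\{-1,0,1\}$. Require that $f(y(\xi,\xi'))-\Gamma=\sum_i2^io_i$, where $\xi$ is the value of the first register and $\Gamma$ is read from the copies. Forbid $o_i\ne0$ when the second register holds $\xi'$. These conditions can be met exactly when $\Gamma$ equals the value of $f$ at the pattern held.

3. For each $j\in\{1,2,3\}^\kappa$, a register holds a copy of $\varepsilon$ and the number of $i$ with $b_i=j_i$. The copy is enforced by forbidden pairs, and the number by an equation.

By item 3 and the column relations of $H$, every $\tau\varepsilon_lH(b,j)$ is an integer linear form $\ell_{lj}$ in the counts. Under the register conditions, the quadratic

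$$Q^*=\tfrac12\,6^\kappa J\tau-\sum_{l,j}\ell_{lj}\,y_{lj}$$

is a nonnegative integer. It vanishes exactly when the bank is off or $y$ is the pattern held.

The banks contain $O\big((3^\kappa J^2+2^\kappa)\log^2n\big)=O(n^{0.9})$ events.

### 7.4 The outer measures

Apply Lemma 2.2 with range $M$, and divide the two measures by the difference of their masses. This gives nonnegative measures $\chi^+,\chi^-$ on $\{1,\dots,M\}$ such that $\chi^+-\chi^--\delta_0$ annihilates quadratics, $|\chi^+|=1+o(1)$ and $|\chi^-|=o(1)$.

Write $\alpha=\alpha_0+\alpha_1$, where $\alpha_1$ is the part on the five vectors that have banks. Its mass is $O(1/n)$. Let $\alpha_1\chi$ or $\beta\chi$ mean that at each point we fill the registers of the appropriate bank correctly, give its count $\tau$ the measure $\chi$, and leave the other banks off. Define

$$\alpha^*=\alpha_0+\alpha_1\chi^++\beta\chi^-,\qquad\beta^*=\beta\chi^++\alpha_1\chi^-.$$

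For fixed register values, all counts of a bank are linear in $\tau$. So using $\chi^+-\chi^-$ is equivalent to leaving the bank off, and

$$\alpha^*\equiv\beta^*,\qquad|\alpha^*|=1+o(1),\qquad|\beta^*|=(1+o(1))\,4/n.$$

Set $(\rho,\rho',k)=(\alpha^*,\beta^*,N)$ for (i), and $(\rho,\rho',k)=(\beta^*,\alpha^*,k_2)$ for (ii). The restriction $d\,\zeta$ of $\rho$ to $\nu=k$ again has mass $O(1/n)$. On it, precisely the bank of the vectors with $k$ ones is on; call this the *distinguished* bank.

Carry out Step 2 of Section 6, setting all pairs and banks to zero when $g=1$. Finally append a count of range $M(M+4)$ with value

$$s=(M+4)\Big(g+\sum_{\text{banks}}\tau\Big)-v-\sum_{c=1}^4y_c. \tag{14}$$

Append it to the measures $\omega_{y,t}$ as well. This linear form is within its range on all supports, so equivalence, (10) and (11) remain valid.

### 7.5 The test

The first test polynomial is a sum of nonnegative integer-valued quadratics expressing the following conditions:

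- $Q_1=0$, equation (14), and the bank conditions other than $Q^*=0$ hold;
- no left-over event occurs, and $t=0$ if $g=0$;
- all pairs and banks are zero if $g=1$, and the pairs of $(c,i)$ are zero if $y_c=0$;
- $v\tau=0$ for every bank other than the distinguished one.

The second is $Q^*$. With $E$ as in (12), the third is

$$E-(1-g)\sum_i(4^Ra_i^2+1)y_i-\Gamma. \tag{15}$$

Where the first two vanish, there are three cases.

- If $g=1$, then (15) equals $E$. Its vanishing makes $\sigma$ an integer and $\nu=\nu_0$.
- If $g=0$ and a bank is on, then $t=\sigma=0$, and (15) equals $f(y)-\Gamma=0$.
- If $g=0$ and no bank is on, then $t=\sigma=0$, and (14) gives $s=v=y_1=\dots=y_4=0$. Hence $\Gamma=0$ and (15) equals $f(y)$, which vanishes exactly when $\nu\le1$.

We may therefore continue with $Q_2,Q_3$ and obtain a test of length five. The origin and the support of $\mu$ pass it.

At a passing point, $\nu^*=\nu+(k-\nu_0)g$ belongs to $\{0,1,k_2,N\}$, and it is zero only at the origin. If $v\ge1$, then by (14) either $g=1$ or the distinguished bank is on; in both cases $\nu^*=k$. Thus

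$$F_1\le\mathbf 1[\nu^*=k].$$

By (9), equality holds on the support of $\mu$ and at the origin.

Let $G$ be the quadratic with $G(0)=0$ that equals 1 at the two points of $\{1,k_2,N\}$ other than $k$. Put

$$F=G(\nu^*)+(1-G(k))F_1.$$

At passing points,

$$I-F=(1-G(k))\big(\mathbf 1[\nu^*=k]-F_1\big).$$

The polynomial $G$ is strictly concave, so $G(k)<1$ if $k=N$, and $G(k)>1$ if $k=k_2$. Hence $F\le I$ in case (i) and $F\ge I$ in case (ii), with equality on the support of $\mu$ and at the origin.

All these polynomials are bounded on the cube by a power of $K$ whose exponent does not depend on $q$. Step 4 of Section 6 now completes the proof of Theorem 1.1. □

## 8 Conclusions

For fixed $m\ge2$, the binomial moment problem has asymptotically the best worst-case factor, $n/m^2$, among all bounding programs of the form (3) with at most $(2-\varepsilon)^n$ nonnegative variables. For $m\ge3$, even a constant-factor improvement requires a program whose size is within a polynomial factor of that of the Boolean problem. Whether the same is true for $m=2$ remains open; our proof reaches size $2^{n-n^{0.99}}$.

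The theorem concerns the worst case, so it is compatible with the good numerical performance reported for partial aggregation. It does not cover semidefinite programs, or programs whose matrix is constructed from the data. It shows that a better guarantee must use a method outside (3), or an assumption on the events, or a program almost as large as the Boolean problem.
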